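\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diff}{\operatorname{diff}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\Wone}{\textsf{W}[1]}
\newcommand{\KC}{\textsc{$k$-Clustering}}
\newcommand{\CS}{\textsc{Cluster Selection}}

\title{Parameterized $k$-Clustering: A dichotomy for distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\KC{} asks whether $n$ vectors in dimension $d$ can be split into $k$ clusters so that their total distance to the cluster centroids is at most $D$. Fomin, Golovach, and Simonov showed that its complexity with parameter $D$ depends on the distance. We identify the properties of the distance that are responsible. Consider any distance $\sum_j\varphi(x[j],c[j])$ on vectors over a finite alphabet, where the loss $\varphi$ satisfies mild regularity assumptions. If $\varphi$ obeys one of two explicit inequalities, then \KC{} is solvable in time $2^{\Oh(D\log D)}(nd)^{\Oh(1)}$. Otherwise it is \Wone-hard. For example, entropy clustering is tractable, while clustering with the squared, Huber, or Poisson loss is hard.

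We also classify the distances $\|x-c\|_p^z$ for all $p,z\ge1$. On integer vectors, the problem is \Wone-hard if $p=\infty$, or if $1<p\le2$ and $1/p+1/z\ge1$, and it is fixed-parameter tractable otherwise. In particular, Euclidean \textsc{$k$-Median} is hard. Finally, for $1<p<\infty$ we find the exact threshold in $z$ for real vectors and the parameter $n-k$.
\end{abstract}

\section{Introduction}

Let $\Sigma$ be a finite alphabet, and let $\Gamma\supseteq\Sigma$ be a compact metric space of values available to centroids. A \emph{loss} is a function $\varphi:\Sigma\times\Gamma\to[0,\infty]$, continuous in its second argument, with $\varphi(a,c)=0$ if and only if $c=a$. Infinite values are allowed, but the points $c$ where all $\varphi(a,c)$ are finite must be dense in $\Gamma$. A loss defines the \emph{coordinatewise distance}
\[
\dist_\varphi(x,c)=\sum_{j=1}^d\varphi(x[j],c[j]),\qquad x\in\Sigma^d,\ c\in\Gamma^d .
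\]
We assume no symmetry, convexity, or triangle inequality. The losses $|a-c|$ and $(a-c)^2$ give \textsc{$k$-Median} in $L_1$ and \textsc{$k$-Means}. Other examples are robust losses such as Huber's, and Bregman divergences~\cite{BMDG}. If $\Gamma$ is the simplex of distributions on $\Sigma$ and $\varphi(a,c)=-\ln c_a$, then a cluster costs its size times the sum of the entropies of its coordinates. We study the following problem.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\KC{} with distance $\dist$\\[2pt]
\emph{Input:} A multiset $X$ of $n$ vectors, a positive integer $k$, and a budget $D\ge0$.\\
\emph{Task:} Decide whether some partition $C_1,\dots,C_k$ of $X$ and some centroids $c_1,\dots,c_k$ satisfy $\sum_{i}\sum_{x\in C_i}\dist(x,c_i)\le D$.}}
\end{center}

The parameters $k$ and $d$ are of limited help. \textsc{$k$-Means} is solvable in time $n^{\Oh(kd)}$~\cite{IKI}, but it is \textsf{NP}-hard for $k=2$~\cite{ADHP}, and Bai, Fomin, and Xu~\cite{BFX} recently proved it \Wone-hard with parameter $k$ already for $d=3$. With the cost $D$ as the parameter, Fomin, Golovach, and Panolan~\cite{FGP} gave an \FPT{} algorithm for binary vectors and the Hamming distance. Fomin, Golovach, and Simonov~\cite{FGS} considered the distances $\|x-c\|_p^p$ on integer vectors. They obtained the running time $2^{\Oh(D\log D)}(nd)^{\Oh(1)}$ for $0<p\le1$, proved \Wone-hardness for the $L_0$ and $L_\infty$ distances, and asked about $1<p<\infty$. Later work on this parameter concerns size constraints~\cite{FGPu,BFGPS}, feature selection~\cite{BFGS}, and the Ulam metric~\cite{BFGMW}.

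The algorithm of~\cite{FGS} goes through \CS. In that problem we are given disjoint sets $X_1,\dots,X_t$ of vectors with positive integer weights, and we must pick one vector from each so that the resulting weighted cluster costs at most $D$. \CS{} is \Wone-hard for $1<p<\infty$~\cite{FGS}. All these results concern particular distances. They do not say what makes a distance easy or hard.

\medskip\noindent\textbf{Our results and approaches.}
We answer this question for coordinatewise distances. For distinct $a,b\in\Sigma$ and real $u>0$, let
\[
g_{ab}(u)=\min_{c\in\Gamma}\big(u\,\varphi(a,c)+\varphi(b,c)\big),\qquad \sigma_{ab}=\varphi(b,a).
\]
Thus $g_{ab}(u)$ is the cost of a coordinate with $u$ letters $a$ and one letter $b$. It is nondecreasing and tends to $\sigma_{ab}$ as $u\to\infty$. Consider the \emph{triangle condition} and the \emph{splitting condition}:
\begin{itemize}
\item[(T)] There is a positive integer $U$ such that $\varphi(b,a)\le\varphi(b,c)+U\varphi(a,c)$ for all $a,b\in\Sigma$ and $c\in\Gamma$. Equivalently, every $g_{ab}$ attains its limit.
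\item[(S)] There are a positive integer $U$ and numbers $\lambda_1,\dots,\lambda_U\ge0$ with sum $1$ such that
\[
\sum_{u=1}^U\lambda_u\Big(1+\frac1u\Big)g_{ab}(u)\le g_{ab}(U)\qquad\text{for all }a\ne b .
\]
\end{itemize}
We call a loss \emph{tame} unless, for some $a\ne b$, the difference $\sigma_{ab}-g_{ab}(u)$ is always positive and yet is $\Oh(\beta^u)$ for some $\beta<1$. All losses named in this paper are tame. So is every semialgebraic loss, since a positive semialgebraic function decays at most polynomially. Our main result is the following dichotomy.

\begin{theorem}\label{thm:main}
If a loss $\varphi$ satisfies \textup{(T)} or \textup{(S)}, then \KC{} with distance $\dist_\varphi$ is solvable in time $2^{\Oh(D\log D)}(nd)^{\Oh(1)}$. If a tame loss satisfies neither, then the problem is \Wone-hard parameterized by $D$.
\end{theorem}

The criterion is simplest when all $g_{ab}$ are one function $g$ with limit $\sigma$. Then a tame loss is on the hard side exactly when
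\begin{equation}\label{eq:band}
\frac{u}{u+1}\,\sigma\le g(u)<\sigma\qquad\text{for all }u=1,2,\dots
\end{equation}
The lower bound is the function $g$ of \textsc{$k$-Means}, and the upper bound is that of \textsc{$k$-Median}. So the two classical objectives are precisely the two borders of the hard region.

For \CS{} only the first condition matters, and tameness is not needed.

\begin{theorem}\label{thm:select}
If a loss $\varphi$ satisfies \textup{(T)}, then \CS{} with distance $\dist_\varphi$ is \FPT{} parameterized by $D$. Otherwise it is \Wone-hard parameterized by $t+D$.
\end{theorem}

Hence (S) describes tractable problems that the route through \CS{} cannot reach. Table~\ref{tab} gives examples.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{5.6cm}|c|c|c|}
\hline
Loss & Condition & \KC & \CS\\\hline
Metrics, quantile loss, any loss with finite $\Gamma$, $|a-c|^p$ for $0<p\le1$ & (T) & \FPT & \FPT\\\hline
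Huber, Cauchy, $\ln\cosh$, Poisson, $|a-c|^p$ for $1<p\le2$ & neither & \Wone-hard & \Wone-hard\\\hline
Entropy, $|a-c|^p$ for $p>2$ & only (S) & \FPT & \Wone-hard\\\hline
\end{tabular}
\caption{Some cases of Theorems~\ref{thm:main} and~\ref{thm:select}. The parameter is $D$.}\label{tab}
\end{table}

The method also applies to the distances $\|x-c\|_p^z$ of $(k,z)$-clustering, which are not coordinatewise unless $z=p$. Here the centroids lie in $\mathbb{R}^d$. We write $p'=p/(p-1)$.

\begin{theorem}\label{thm:norms}
Let $1\le p\le\infty$ and $1\le z<\infty$. \KC{} of vectors in $\mathbb{Z}^d$ with distance $\|x-c\|_p^z$, parameterized by $D$, is \Wone-hard if $p=\infty$, or if $1<p\le2$ and $z\le p'$. In all other cases it is \FPT.
\end{theorem}

Let $\ell$ be the number of distinct input vectors minus $k$, so $\ell\le n-k$. In a yes-instance with integer vectors, $\ell$ is bounded in terms of $D$. Unlike $D$, it is also a meaningful parameter for real vectors.

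\begin{theorem}\label{thm:dual}
Let $1<p<\infty$ and $1\le z<\infty$. If $z>\max\{p,p'\}$, then \KC{} of vectors in $\mathbb{R}^d$ with distance $\|x-c\|_p^z$ is solvable in time $2^{\Oh(\ell)}(nd)^{\Oh(1)}$. Otherwise it is \Wone-hard parameterized by $n-k$, and hence by $\ell$.
\end{theorem}

Thus, for the Euclidean norm, the problem is hard with either parameter when $z\le2$, and tractable with either parameter when $z>2$.

The proofs rest on one comparison. A clustering has to perform $\ell$ merges. Suppose that many vectors differ from a common vector in pairwise disjoint sets of coordinates. A cluster of $u+1$ of them performs $u$ merges, and each deviation contributes $(1+1/u)g_{ab}(u)$ to its cost per merge. Condition (S) says that such small clusters are no more expensive than a place in a large cluster. An exchange argument and the sunflower lemma then show that an optimal cluster contains only a constant number of vectors that are hard to find. If (S) fails, linear programming duality yields deviations that force all merges into one cluster. If (T) fails too, the vectors of that cluster profit from deviating in the same coordinates, and this lets us encode a clique.

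We borrow several ideas. The combination of color coding with a theorem of Marx~\cite{Marx}, and the encoding of edges by incidence vectors, come from~\cite{FGS}. Approximating a centroid with a few greedily chosen vectors goes back to~\cite{LMW,BHI}. Sunflowers were used to find clusters of Boolean vectors in~\cite{EGKOS}. Playing a matching against a vertex cover is standard for parameters of the form $n-k$; see~\cite{CFJ}.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:cand} develops the algorithm. We prove Theorems~\ref{thm:main} and~\ref{thm:select} in Section~\ref{sec:coord}, and Theorems~\ref{thm:norms} and~\ref{thm:dual} in Section~\ref{sec:norms}. Section~\ref{sec:open} lists open problems.

\section{Preliminaries and notation}\label{sec:prelim}

\noindent\textbf{Cluster notation.}
Sending each vector to a nearest centroid, with ties broken consistently, keeps equal vectors together. So we treat $X$ as a set of distinct vectors with multiplicities $w(x)$. We put $\ell=|X|-k$ and assume $\ell\ge1$. The \emph{cost} of a cluster $C\subseteq X$ is $\min_c\sum_{x\in C}w(x)\dist(x,c)$, and $C$ performs $|C|-1$ \emph{merges}. A \emph{solution} is a family of disjoint clusters, each with at least two vectors, that perform $\ell$ merges in total. The remaining vectors are singletons of cost zero. The task is to find a solution of cost at most $D$.

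We use two facts often. A solution covers at most $2\ell$ vectors. Deleting vectors from a cluster with optimal centroid $c$ saves at least $w(x)\dist(x,c)$ for each deleted $x$.

\begin{lemma}\label{lem:pack}
Given a list $\mathcal L$ of clusters, a cheapest solution consisting of clusters from $\mathcal L$ can be found in time $2^{\Oh(\ell)}|\mathcal L|(nd)^{\Oh(1)}$.
\end{lemma}
\begin{proof}
We use color coding~\cite{AYZ}. In time $2^{\Oh(\ell)}n^{\Oh(1)}$ one can construct colorings of $X$ with $2\ell$ colors such that each set of at most $2\ell$ vectors is colored injectively by one of them~\cite{NSS}. For each coloring, keep the injectively colored clusters. Combine clusters with disjoint color sets by dynamic programming over the set of used colors and the number of merges.
\end{proof}

\noindent\textbf{The functions $g_{ab}$.}
Each $g_{ab}$ is finite, positive, concave, nondecreasing, and at most $\sigma_{ab}$. If it is bounded, the minimizers $c_u$ satisfy $\varphi(a,c_u)\to0$. Then $c_u\to a$ by compactness, and $\varphi(b,c_u)\to\sigma_{ab}$. So $g_{ab}(u)\to\sigma_{ab}$ in all cases. By concavity, if $g_{ab}$ does not attain its limit, then it is strictly increasing. For $\varphi(a,c)=|a-c|^p$ with $p>1$, differentiation gives
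\begin{equation}\label{eq:gp}
g_{ab}(u)=|a-b|^p g_p(u),\qquad\text{where }g_p(u)=\big(1+u^{1-p'}\big)^{1-p}.
\end{equation}

\noindent\textbf{Complexity.}
See~\cite{book} for parameterized complexity. The distance is fixed, and all hidden constants may depend on it. Costs can be irrational. For the algorithms, we therefore assume that the cost of a given cluster can be evaluated in polynomial time, and that real arithmetic, powers, and comparisons take unit time.

We reduce from the \Wone-hard problem \textsc{Multicolored Clique}. Its input is a graph $G$ properly colored with $q\ge3$ colors, and it asks for a clique of size $q$. The \emph{kind} of an edge is the pair of colors of its ends. We number the kinds $1,\dots,h$, where $h=\binom q2$, and assume that each kind occurs. For the reductions we assume that the functions $g_{ab}$, or the numbers $p$ and $z$, are computable. The constants we choose depend only on $q$ and need only satisfy finitely many strict inequalities, so they can be found by search. The budget $D$ we produce is rational.

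\medskip\noindent\textbf{Hypergraphs.}
The \emph{fractional cover number} $\rho^*(H)$ of a hypergraph $H$ is the least total weight of a nonnegative weighting of its edges that gives each vertex weight at least $1$. We say that $H$ \emph{appears} at a vertex set $V'$ of a hypergraph $F$ if some bijection $V(H)\to V'$ maps each edge of $H$ to a set $E\cap V'$ with $E\in E(F)$.

\begin{proposition}[Marx~\cite{Marx}]\label{prop:marx}
If $H$ has $v$ vertices and all edges of $F$ have size at most $b$, then the sets at which $H$ appears can be listed in time $v^{\Oh(v)}\,b^{v\rho^*(H)+1}\,|E(F)|^{\rho^*(H)+1}\,|V(F)|^2$.
\end{proposition}

A \emph{sunflower} is a family of sets whose pairwise intersections all equal one set, its \emph{core}.

\begin{proposition}[Erd\H{o}s and Rado~\cite{ER}]\label{prop:sun}
Any family of more than $s!\,t^s$ distinct sets of size $s$ contains a sunflower with $t+1$ members.
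\end{proposition}

\section{From \KC{} to candidate clusters}\label{sec:cand}

In this section we build a short list of clusters for Lemma~\ref{lem:pack}. We treat two settings together.
\begin{itemize}
\item In the \emph{alphabet setting}, $\varphi$ is a loss and $\gamma=1$. We name the letters of $\Sigma$ by distinct integers.
\item In the \emph{norm setting}, $\Sigma=\mathbb Z$, $\Gamma=\mathbb R$, $\varphi(a,c)=|a-c|^p$ with $1\le p<\infty$, and $\gamma=z/p$.
\end{itemize}
In both, the distance is $r(x,c)^\gamma$, where $r(x,c)=\sum_j\varphi(x[j],c[j])$. There is a constant $\kappa$ with
\begin{equation}\label{eq:kappa}
|a-b|\le\kappa\big(\varphi(a,c)+\varphi(b,c)\big)\qquad\text{for all }a,b\in\Sigma,\ c\in\Gamma .
\end{equation}
This follows from compactness in the first setting, and holds with $\kappa=2^{p-1}$ in the second.

For each cluster $C$ of a solution, fix an optimal centroid $c$ and an \emph{anchor} $o\in C$ minimizing $r(o,c)$. Relative to $o$, define the \emph{offset} $s(x)=w(x)\|x-o\|_1$ and the set $\diff(x)=\{j:x[j]\ne o[j]\}$. By~\eqref{eq:kappa}, every $x\in C\setminus\{o\}$ satisfies
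\[
1\le\|x-o\|_1\le2\kappa\, r(x,c).
\]
If the solution costs at most $D$, then $1/(2\kappa)\le r(x,c)\le D^{1/\gamma}$ for such $x$. Hence
$r(x,c)\le r(x,c)^\gamma\max\{(2\kappa)^{\gamma-1},D^{1/\gamma-1}\}$. Summing, we get an integer $B\ge2$ with
\[
B=\Oh(1+D+D^{1/\gamma})
\]
such that \emph{the offsets in any solution of cost at most $D$ sum to at most $B$}. In particular, we may assume $\ell\le B$.

\subsection{Frames and candidates}

The construction uses a constant $\delta\in(0,1)$ and constant positive integers $R$ and $U$, chosen later. A set $K$ of at most $B$ coordinates is \emph{heavy} for $o\in X$ if some probability distribution on $\{x\in X:\|x-o\|_1\le B\}$ satisfies $\Pr[j\in\diff(x)]\ge\delta$ for all $j\in K$. The next proof follows~\cite{Marx,FGS}.

\begin{lemma}\label{lem:heavy}
Given $o$, in time $2^{\Oh(B\log B)}(nd)^{\Oh(1)}$ one can list a family $\mathcal K(o)$ of sets of size at most $B$ that includes all heavy sets.
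\end{lemma}
\begin{proof}
Let $F$ be the hypergraph on the coordinates with edges $\diff(x)$ for $\|x-o\|_1\le B$. Let $K\neq\emptyset$ be heavy, and draw $N=\lceil(8/\delta)\ln(2B)\rceil$ independent vectors from its distribution. By the Chernoff bound, a given $j\in K$ lies in fewer than $\delta N/2$ of their edges with probability at most $e^{-\delta N/8}\le1/(2B)$. So for some outcome every $j\in K$ is covered at least $\delta N/2$ times. The traces of these edges on $K$ form a hypergraph $H$ that appears at $K$ and has $\rho^*(H)\le2/\delta$.

There are $2^{\Oh(BN)}=2^{\Oh(B\log B)}$ hypergraphs with at most $B$ vertices and at most $N$ edges. Apply Proposition~\ref{prop:marx} to those with $\rho^*\le2/\delta$, and add the empty set to the output.
\end{proof}

A \emph{frame} is a pair $(o,K)$, where $o\in X$ and $K$ is the union of a set from $\mathcal K(o)$ and at most $R$ sets $\diff(y)$ with $y\in X$ and $\|y-o\|_1\le B$. Fix a frame, and let $P(x)=\diff(x)\setminus K$. The \emph{label} of $j\in P(x)$ is the pair $(o[j],x[j])$ in the alphabet setting, and the number $|x[j]-o[j]|$ in the norm setting. The \emph{type} of $x$ consists of $w(x)$, the restriction of $x$ to $K$, and the multiset of labels on $P(x)$. The type determines the offset.

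For each type with offset $s\in\{1,\dots,B\}$, we \emph{mark}
\[
N_s=(2s)!\,(2B+U)^{2s}+1
\]
vectors of that type, or all of them if there are fewer. A \emph{candidate} for the frame is a cluster $\{o\}\cup Y$ with $\emptyset\ne Y\subseteq X\setminus\{o\}$, where the offsets in $Y$ sum to at most $B$ and at most $U$ vectors of $Y$ are unmarked.

\begin{lemma}\label{lem:list}
The candidates for all frames can be listed in time $2^{\Oh(B\log B)}(nd)^{\Oh(1)}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:heavy}, the frames can be listed in this time, and each has $|K|=\Oh(B)$. For a type with offset $s$ there are at most $s$ weights, at most $(2|K|+1)^s$ restrictions to $K$, and $2^{\Oh(s)}$ multisets of labels. So $B^{\Oh(s)}$ vectors of offset $s$ are marked. A candidate is described by at most $U$ arbitrary vectors, a sequence of positive offsets with sum at most $B$, and one marked vector for each offset in the sequence. This gives $n^{\Oh(1)}2^BB^{\Oh(B)}$ choices per frame.
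\end{proof}

We say that \emph{candidates suffice} if, for suitable constants $\delta,R,U$, every yes-instance has a solution of cost at most $D$ consisting of candidates. In that case Lemmas~\ref{lem:pack} and~\ref{lem:list} solve \KC{} in time $2^{\Oh(B\log B)}(nd)^{\Oh(1)}$.

\subsection{The triangle condition}

\begin{lemma}\label{lem:T}
Candidates suffice in the alphabet setting under \textup{(T)}, and in the norm setting for $p=1$.
\end{lemma}
\begin{proof}
Take $U$ from (T), or $U=1$ in the norm setting, and put $\delta=1/(U+1)$ and $R=1$. Let $C$ be a cluster of a solution of cost at most $D$, with centroid $c$ and anchor $o$. We show that $K=\{j:c[j]\ne o[j]\}$ is heavy. Fix $j\in K$, and call $x\in C$ \emph{deviant} if $x[j]\ne o[j]$.

In the alphabet setting, let $\alpha=\varphi(o[j],c[j])\in(0,\infty)$, and replace $c[j]$ by $o[j]$. Then $r(x,c)$ increases by at most $U\alpha$ for deviant $x$, and decreases by $\alpha$ for the others. Since $c$ is optimal, the deviant vectors carry at least a $\delta$ fraction of the weight of $C$.

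In the norm setting, move $c[j]$ towards $o[j]$ by a small amount $t$. Then $r(x,c)$ increases by at most $t$ for deviant $x$, and decreases by $t$ for the others. Differentiating at $t=0$, we see that the deviant vectors carry at least half of the total of the weights $w(x)r(x,c)^{z-1}$, where $0^0=1$. This total is positive.

In both cases the weights do not depend on $j$. Also $K\subseteq\bigcup_{x\in C}\diff(x)$, so $|K|\le B$. Thus $K$ is heavy, and $(o,K)$ is a frame. Since $c$ equals $o$ outside $K$, vectors of the same type have the same distance to $c$. If $x\in C\setminus\{o\}$ is unmarked, then its type has more than $2B\ge2\ell$ marked vectors. Replace $x$ by one that the current solution does not use. Repeating this for one cluster after another, with the centroids and frames kept fixed, turns all clusters into candidates at no extra cost.
\end{proof}

\subsection{The splitting condition}

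Now assume that there are $U$, $\theta$, and a probability vector $(\lambda_1,\dots,\lambda_U)$ such that
\begin{equation}\label{eq:S}
\sum_{u=1}^U\lambda_u\Big(1+\frac1u\Big)^{1/\gamma}g_{ab}(u)\le\theta\, g_{ab}(U)\qquad\text{for all }a\ne b,
\end{equation}
where $\theta=1$ in the alphabet setting and $\theta<1$ in the norm setting. In the alphabet setting this is (S). Given a frame $(o,K)$, write
\[
G_x(u)=\sum_{j\in P(x)}g_{o[j],x[j]}(u).
\]
We first show that, in a suitable frame, every vector of a cluster pays a high price for its deviations outside $K$.

\begin{lemma}\label{lem:local}
The constants $\delta$ and $R$ can be chosen so that the following holds. Let $C$ be a cluster of a solution of cost at most $D$, with centroid $c$ and anchor $o$. Then there is a frame $(o,K)$ such that $r(x,c)\ge\theta\,G_x(U)$ for all $x\in C$.
\end{lemma}
\begin{proof}
In the alphabet setting, let $K_0$ be the set of coordinates in which at least a $\delta$ fraction of the weight of $C$ differs from $o$. In the norm setting, let $K_0=\emptyset$. In both cases $K_0$ is heavy. Put $\alpha_j=\varphi(o[j],c[j])$, $\alpha(J)=\sum_{j\in J}\alpha_j$, and $A=\sum_{j\notin K_0}\alpha_j$.

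Start with $K=K_0$. While some $y\in C$ has $\alpha(\diff(y)\setminus K)>A/R$, add $\diff(y)$ to $K$. This stops after fewer than $R$ steps, so $(o,K)$ is a frame. Every $x\in C$ now satisfies $\alpha(P(x))\le A/R$. By the definition of $g_{ab}$,
\begin{equation}\label{eq:G}
G_x(U)\le\sum_{j\in P(x)}\varphi(x[j],c[j])+U\alpha(P(x)).
\end{equation}

In the norm setting, $A=r(o,c)\le r(x,c)$. So~\eqref{eq:G} gives $G_x(U)\le(1+U/R)\,r(x,c)$, and we choose $R$ with $\theta(1+U/R)\le1$.

In the alphabet setting we cannot afford this error. We cancel it against what $x$ pays in the other coordinates. For each letter $a$, choose $c_a\in\Gamma$ at which all losses are finite and $\varphi(a,c_a)\le1/(8\kappa)$. Choose $\delta\le1/2$ with $\delta\,\varphi(b,c_a)\le1/(8\kappa)$ for all $a,b$. Let $j\notin K_0$ and $a=o[j]$. In coordinate $j$, the value $c[j]$ is no worse than $c_a$. Hence $(1-\delta)\alpha_j\le1/(4\kappa)$, and so $\alpha_j\le1/(2\kappa)$. By~\eqref{eq:kappa}, we get $\varphi(b,c[j])\ge\alpha_j$ for every letter $b$. Therefore
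\[
r(x,c)\ge\sum_{j\in P(x)}\varphi(x[j],c[j])+A-\alpha(P(x)).
\]
For $R=U+1$ we have $A-\alpha(P(x))\ge U\alpha(P(x))$, and~\eqref{eq:G} completes the proof.
\end{proof}

Next we show that an unmarked vector guarantees a supply of merges at that same price.

\begin{lemma}\label{lem:cheap}
Fix a frame, an unmarked vector $x$ with offset $s\in\{1,\dots,B\}$, and a set $Z$ of at most $2B$ vectors. For some $u\in\{1,\dots,U\}$, there is a cluster of $u+1$ vectors of $X\setminus Z$ with cost at most $u\,w(x)\,(\theta G_x(U))^\gamma$.
\end{lemma}
\begin{proof}
Summing~\eqref{eq:S} over $P(x)$, we find $u$ with $(1+1/u)^{1/\gamma}G_x(u)\le\theta G_x(U)$.

There are at least $N_s$ vectors $y$ of the type of $x$. The sets $P(y)\cup\{(j,y[j]):j\in P(y)\}$ are distinct and have the same size, which is at most $2s$. By Proposition~\ref{prop:sun}, some $2B+U+1$ of them form a sunflower. Suppose that a coordinate $j$ is in its core. There are at most $2B$ possible values $y[j]\ne o[j]$, so two members agree in $j$. Then the pair $(j,y[j])$ is in the core, and all members agree in $j$. Any other coordinate $j\notin K$ lies in $P(y)$ for at most one member $y$, and we then call it \emph{private} to $y$. The labels of the private coordinates form the same multiset for every member.

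Choose $u+1$ members outside $Z$, and define a centroid $c'$. In a coordinate $j$ private to a chosen $y$, use the minimizer in the definition of $g_{o[j],y[j]}(u)$. In every other coordinate the chosen vectors agree, and we use their common letter. The sum of $r(y,c')$ over the chosen vectors is at most $(u+1)G_x(u)$. In the norm setting, the minimizers are $o[j]+t(y[j]-o[j])$ for one number $t$, so all $r(y,c')$ are equal. Hence, in both settings, the cost is at most
\[
(u+1)\,w(x)\,G_x(u)^\gamma\le u\,w(x)\,(\theta G_x(U))^\gamma. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:S}
Under~\eqref{eq:S}, candidates suffice.
\end{lemma}
\begin{proof}
Among the cheapest solutions of a yes-instance, take one with the most clusters. (Recall that singletons are not part of a solution.) Let $C$ be one of its clusters, with centroid $c$ and the frame $(o,K)$ from Lemma~\ref{lem:local}. Suppose that $C\setminus\{o\}$ has more than $U$ unmarked vectors, and let $x$ be one of them minimizing $w(x)r(x,c)^\gamma$.

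By Lemmas~\ref{lem:local} and~\ref{lem:cheap}, for some $u\le U$ there is a cluster of $u+1$ vectors that is disjoint from the solution and costs at most $u\,w(x)r(x,c)^\gamma$. Add this cluster, and delete $u$ unmarked vectors other than $o$ from $C$. The number of merges is unchanged, the cost does not increase, and $C$ keeps at least two vectors. This contradicts the choice of the solution. So $C$ is a candidate.
\end{proof}

\section{Algorithms and complexity for coordinatewise distances}\label{sec:coord}

\subsection{FPT algorithms when parameterized by $D$}

In the alphabet setting, $B=\Oh(1+D)$. So Lemmas~\ref{lem:T} and~\ref{lem:S} prove the algorithmic part of Theorem~\ref{thm:main}.

Consider \CS{} under (T), with $t\ge2$. By the proof of Lemma~\ref{lem:T}, a selection of cost at most $D$ has a frame $(o,K)$ such that its centroid equals $o$ outside $K$. Each selected vector can then be replaced by any vector of the same type from the same set $X_i$. For each frame, keep one vector of each type in each $X_i$, and try all selections that contain $o$ and have total offset at most $B$. As in Lemma~\ref{lem:list}, there are $2^{\Oh(B\log B)}$ of them. This proves the algorithmic part of Theorem~\ref{thm:select}.

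\subsection{W[1]-hardness of \CS}

Suppose that (T) fails. Then some $g_{ab}$ is strictly increasing, and we fix such a pair $a,b$. Consider a cluster of total weight $W$, and a coordinate in which $s$ vectors of weight one have the letter $b$ and all others have $a$, where $0<s<W$. This coordinate costs
\begin{equation}\label{eq:psi}
s\,\psi(s),\qquad\text{where }\psi(s)=g_{ab}(W/s-1).
\end{equation}
We say that each of the $s$ entries $b$ \emph{pays} $\psi(s)$. The function $\psi$ is positive and strictly decreasing.

This is all that the reduction of~\cite{FGS} for \CS{} needs. Use one coordinate for each vertex of $G$. For each edge of kind $i$, put into $X_i$ a vector of weight one that has $b$ at the two ends and $a$ elsewhere. Then $W=t=h$. A vertex lies in at most $q-1$ selected edges, so each of the $2h$ selected entries $b$ pays at least $\psi(q-1)$. They all pay exactly this amount if and only if the selected edges form a clique. Otherwise some entry pays at least $\psi(q-2)$. A rational $D$ slightly above $2h\psi(q-1)$ completes the proof of Theorem~\ref{thm:select}.

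\subsection{W[1]-hardness of \KC}

In \KC{} we cannot prescribe one vector of each kind, and we cannot demand that all merges take place in one cluster. We remove these two obstacles separately. The first needs only the failure of (T).

\begin{lemma}\label{lem:signal}
Let $g_{ab}$ be strictly increasing. Let $m$ be an integer that is sufficiently large in terms of $q$, and let $\omega>0$ be real. There are $M,\tau,\eta>0$, depending only on $q,m,\omega$, with the following property. From $G$ one can construct, in time polynomial in $|G|$, $m$, and $M$, a multiset $Y$ of at least $m$ vectors over $\{a,b\}$, each with at most $M$ entries $b$. For an $m$-element submultiset $Y'$, let $\sig(Y')$ be the cost of the cluster formed by $Y'$ and the all-$a$ vector with weight $\omega$. If $G$ has a $q$-clique, then $\sig(Y')=\tau$ for some $Y'$. Otherwise $\sig(Y')\ge\tau+\eta$ for all $Y'$.
\end{lemma}
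\begin{proof}
We first choose integers $s_1,\dots,s_h\ge2$ such that the only nonnegative integer solution of $\sum_in_is_i=m$ is $n_1=\dots=n_h=1$. Put $d_i=(h+1)^i$ for $i<h$. Choose $d_h$ with $(h+1)^h\le d_h<(h+1)^h+h$ so that $Q=(m-\sum_id_i)/h$ is an integer. For large $m$ we have $Q>hd_h$. Let $s_i=Q+d_i$, so that $\sum_is_i=m$.

If $\sum_in_i>h$, then $\sum_in_is_i\ge(h+1)Q>m$. If $\sum_in_i<h$, then $\sum_in_is_i\le(h-1)(Q+d_h)<m$. So a solution has $\sum_in_i=h$ and $\sum_i(n_i-1)d_i=0$. If $j$ were the largest index with $n_j\ne1$, we would get $d_j\le|\sum_{i<j}(n_i-1)d_i|\le hd_{j-1}$, where $d_0=0$. This is false, so all $n_i$ equal $1$.

Define $\psi$ by~\eqref{eq:psi} with $W=m+\omega$. Define $\varepsilon>0$ by $1+\varepsilon=\min_i\psi(s_i-1)/\psi(s_i)$. Choose $A$ with $\varepsilon A>4m\psi(1)+1$, and integers $M_i$ with
\[
A<M_i\psi(s_i)<A+2\psi(1).
\]
Use one coordinate for each vertex, and reserve $M_i$ new coordinates for each edge of kind $i$. Such an edge contributes to $Y$ a \emph{group} of $s_i$ equal vectors. They have $b$ at the two ends of the edge and in its reserved coordinates, and $a$ elsewhere. Put $M=2+\max_iM_i$.

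Consider a selection $Y'$. In its reserved coordinates, each selected vector pays at least $A$. It pays at most $A+2\psi(1)$ there if its whole group is selected, and at least $(1+\varepsilon)A$ if not. In the vertex coordinates it pays at most $2\psi(1)$. So a selection of whole groups costs at most $m(A+4\psi(1))$, and every other selection costs at least $(m+\varepsilon)A>m(A+4\psi(1))+1$.

By the choice of the $s_i$, a selection of whole groups contains exactly one group of each kind. Let $m_t$ be the sum of $s_i$ over the kinds that involve color $t$. The selection has $m_t$ entries $b$ in the vertex coordinates of color $t$. If they all lie in one coordinate, each pays $\psi(m_t)$. Otherwise each pays at least $\psi(m_t-1)$. The first case occurs for all colors exactly when the selected edges form a clique. So we can take
\[
\tau=\sum_is_iM_i\psi(s_i)+\sum_tm_t\psi(m_t),\qquad
\eta=\min\Big\{1,\ \min_t\big(\psi(m_t-1)-\psi(m_t)\big)\Big\}.\qedhere
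\]
\end{proof}

The second obstacle is removed using the failure of (S). We index the functions $g_e$ and their limits $\sigma_e$ by ordered pairs $e$ of distinct letters. For a nonnegative vector $\pi=(\pi_e)$, let $g_\pi=\sum_e\pi_eg_e$.

\begin{lemma}\label{lem:pad}
Suppose that a tame loss violates \textup{(S)}. For every $m\ge2$ there are an integer $w_0\ge1$ and a nonnegative integer vector $\pi$ such that
\begin{equation}\label{eq:star}
S(m)<S(j)+(m-j)\rho\qquad\text{for }j=0,\dots,m-1,
\end{equation}
where $S(0)=0$, $S(j)=j\,g_\pi(w_0+j-1)$ for $j\ge1$, and $\rho=\min_{u\in\{1,\dots,m\}}(1+1/u)g_\pi(u)$.
\end{lemma}
\begin{proof}
The inequalities are strict and homogeneous in $\pi$, so it is enough to find a real vector $\pi\ge0$. Let $E_0$ be the set of pairs $e$ for which $g_e$ attains its limit, and let $E_1$ be the set of other pairs with $\sigma_e<\infty$. For $e\in E_0\cup E_1$ and $u\le m$, put $A_{e,u}=(1+1/u)g_e(u)-\sigma_e$. Consider the system
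\[
\lambda\in\mathbb R_{\ge0}^m,\qquad \sum_u\lambda_u\ge1,\qquad
(A\lambda)_e\le0\ \ (e\in E_0),\qquad (A\lambda)_e\le-1\ \ (e\in E_1).
\]
Suppose that it has a solution, and scale that solution to have sum $1$. Then $\sum_u\lambda_u(1+1/u)g_e(u)$ is at most $\sigma_e$ for $e\in E_0$. It is strictly less than $\sigma_e$ for all other pairs, including those with $\sigma_e=\infty$. So (S) holds for large $U$, a contradiction.

By Farkas' lemma, there are $\nu\ge0$ and $\pi\ge0$, supported on $E_0\cup E_1$, such that $\sum_e\pi_eA_{e,u}\ge\nu$ for all $u\le m$, and $\nu+\sum_{e\in E_1}\pi_e>0$. With $\sigma=\sum_{e\in E_0\cup E_1}\pi_e\sigma_e$, the first property says that $\rho\ge\sigma+\nu$.

If $\nu>0$, then~\eqref{eq:star} holds for large $w_0$, because $S(j)\to j\sigma$ as $w_0\to\infty$.

Otherwise $\pi_e>0$ for some $e\in E_1$. Then $\Delta(u)=\sigma-g_\pi(u)$ is positive and nonincreasing. By tameness, it does not decay exponentially. So some integer $w_0\ge1$ satisfies $\Delta(w_0+m)>(1-1/m)\Delta(w_0)$. For $j<m$ we obtain
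\[
j\sigma-S(j)\le(m-1)\Delta(w_0)<m\Delta(w_0+m)\le m\sigma-S(m).
\]
Hence $S(m)-S(j)<(m-j)\sigma\le(m-j)\rho$.
\end{proof}

The last case of this proof is the only place where we use tameness.

\begin{proof}[Proof of the hardness part of Theorem~\ref{thm:main}]
Given $G$ and $q$, fix $m$ large enough for Lemma~\ref{lem:signal}. Take $w_0$ and $\pi$ from Lemma~\ref{lem:pad}, and then take $Y,\tau,\eta$ from Lemma~\ref{lem:signal} with $\omega=w_0$. Add the all-$a$ vector $o$ with multiplicity $w_0$. By~\eqref{eq:star}, we can choose a positive integer $L$ with
\[
L\big(S(j)+(m-j)\rho-S(m)\big)>\tau+\eta\qquad\text{for all }j<m .
\]
For each $y\in Y$ and each pair $e=(a',b')$, append $L\pi_e$ coordinates in which $y$ has $b'$ and all other vectors, including $o$, have $a'$. Since $\pi\ne0$, the vectors of $Y$ become distinct. Put $k=|Y|+1-m$, so that $\ell=m$. Let $D$ be a rational number strictly between $LS(m)+\tau$ and $LS(m)+\tau+\eta$. It depends only on $q$.

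In the appended coordinates, a cluster consisting of $o$ and $j$ vectors of $Y$ costs $LS(j)$. A cluster of $u+1\le m+1$ vectors of $Y$ costs $L(u+1)g_\pi(u)\ge Lu\rho$ there. So a solution that merges $o$ with only $j<m$ vectors costs at least $L(S(j)+(m-j)\rho)>D$. Every other solution is a single cluster $\{o\}\cup Y'$ with $|Y'|=m$, and it costs $LS(m)+\sig(Y')$. By Lemma~\ref{lem:signal}, some solution costs at most $D$ if and only if $G$ has a $q$-clique.
\end{proof}

\subsection{Examples}

We verify Table~\ref{tab}. A metric satisfies (T) with $U=1$, and this covers $|a-c|^p$ for $0<p\le1$. The quantile loss $\beta(a-c)^++(1-\beta)(c-a)^+$, where $0<\beta<1$, obeys the triangle inequality and is symmetric up to a constant factor. So it satisfies (T), as does any loss with finite $\Gamma$.

For entropy, all $\sigma_{ab}$ are infinite. So (T) fails, and (S) holds with $\lambda_1=1$ and large $U$. The same conclusion holds for $|a-c|^p$ with $p>2$, since $g_p<1$ and $2g_p(1)=2^{2-p}<1$.

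If a single function $g_{ab}$ satisfies~\eqref{eq:band}, then both conditions fail. Take $\Sigma=\{0,1\}$, $\Gamma=[0,1]$, and $\varphi(a,c)=f(|a-c|)$. Let $f(t)$ be the Huber function, the Cauchy function $\ln(1+t^2)$, $\ln\cosh t$, or $t^p$ with $1<p\le2$. In each case $f(t)\ge f(1)t^2$ on $[0,1]$, which gives the lower bound in~\eqref{eq:band}. Also $f'(1)>0$, and $f(t)=\Oh(t^{1+\varepsilon})$ near $0$ for some $\varepsilon>0$. So $\sigma-g(u)=\Omega(u^{-1/\varepsilon})$, which gives the upper bound and tameness. For the Poisson loss $a\ln(a/c)-a+c$ we have $\sigma_{01}=\infty$, $\sigma_{10}=1$, and $g_{10}(u)=u\ln(1+1/u)$. This loss is tame, and $g_{10}$ satisfies~\eqref{eq:band}. So all these problems are hard already on binary vectors.

\section{Algorithms and complexity for powers of $L_p$-norms}\label{sec:norms}

\subsection{FPT algorithm when parameterized by $D$}

For $p=1$, apply Lemma~\ref{lem:T}. For $1<p<\infty$, formula~\eqref{eq:gp} shows that $(1+1/u)^{1/\gamma}g_p(u)<1$ if and only if
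\[
1+1/u<\big(1+u^{1-p'}\big)^{z/p'} .
\]
If $z>p'$, this holds for $u=1$. If $p>2$, then $p'-1<1$, and it holds for large $u$. Since $g_p(U)\to1$, in both cases we obtain~\eqref{eq:S} with $\lambda_u=1$, some $\theta<1$, and large $U$. Lemma~\ref{lem:S} now proves the algorithmic part of Theorem~\ref{thm:norms}.

\subsection{FPT algorithm when parameterized by $\ell$}

Let $\bar p=\max\{p,p'\}$ and $\alpha=\min\{p,p'\}$, so that $1/\alpha+1/\bar p=1$. We write $\|\cdot\|$ for $\|\cdot\|_p$. For real vectors, the following inequality takes the place of the sunflower lemma.

\begin{proposition}[Wells and Williams~\cite{WW}]\label{prop:ww}
All $y_1,\dots,y_N\in\mathbb R^d$ satisfy $\sum_{i,j=1}^N\|y_i-y_j\|^\alpha\le2N\sum_{i=1}^N\|y_i\|^\alpha$.
\end{proposition}

\begin{proof}[Proof of the algorithmic part of Theorem~\ref{thm:dual}]
If $|X|\le4\ell+1$, apply Lemma~\ref{lem:pack} to all subsets of $X$. Otherwise, let $\mu>0$ be the least number such that there are $2\ell+1$ disjoint pairs of vectors, each of cost at most $\mu$. Let $Z$ be the union of a maximal family of disjoint pairs of cost less than $\mu$. Then $|Z|\le4\ell$, and every pair in $X\setminus Z$ costs at least $\mu$.

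Put $\varrho(x)=(\mu/w(x))^{1/z}$. Let $C$ be a cluster of a cheapest solution, with optimal centroid $c$. One of the $2\ell+1$ pairs is disjoint from the solution, and we could add it while deleting any one vector from $C$. Hence $\|x-c\|\le\varrho(x)$ for all $x\in C$.

Since $z>\bar p$, there are constants $\varepsilon>0$ and $N\ge2$ with
\[
2^{1-z/\bar p}\Big(\frac N{N-1}\Big)^{z/\alpha}(1+\varepsilon)^{2z}<1 .
\]
The \emph{level} of $x$ is $\lfloor\log_{1+\varepsilon}\varrho(x)\rfloor$. Since $1\le w(x)\le n$, there are $\Oh(\log n)$ levels. We say that $x$ \emph{reaches} a point $v$ if $\|x-v\|\le(1+\varepsilon)\varrho(x)$.

Fewer than $N$ vectors of $X\setminus Z$ from one level reach any given point $v$. Indeed, suppose that $N$ of them do, and let $\varrho$ be their least value of $\varrho(x)$. They lie within $(1+\varepsilon)^2\varrho$ of $v$. By Proposition~\ref{prop:ww}, two of them are at distance $t\le(2N/(N-1))^{1/\alpha}(1+\varepsilon)^2\varrho$. With the midpoint as centroid, this pair costs at most $2(\mu/\varrho^z)(t/2)^z<\mu$, a contradiction.

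Let $o\in C$ minimize $\varrho(o)$. The vectors $x\in C\setminus Z$ with $\varrho(x)\le\varrho(o)/\varepsilon$ occupy $\Oh(1)$ levels and reach $c$, so there are $\Oh(1)$ of them. Every other $x\in C\setminus Z$ reaches $o$, because $\|x-o\|\le\varrho(x)+\varrho(o)$. Only $\Oh(\log n)$ vectors of $X\setminus Z$ reach $o$. So $C$ is described by $o$, a subset of $Z$, a subset of these $\Oh(\log n)$ vectors, and $\Oh(1)$ further vectors. List all $2^{4\ell}n^{\Oh(1)}$ such sets, and apply Lemma~\ref{lem:pack}.
\end{proof}

\subsection{W[1]-hardness}

For $p=\infty$ we reuse the reduction of~\cite[Theorem~3]{FGS}. It assigns an integer vector to each vertex and sets $\ell=q-1$ and $D=q$. It has the following properties. The vectors of a clique lie within distance $1$ of one point. Every cluster $C$ with $|C|\ge2$ satisfies $\sum_{x\in C}\|x-c\|_\infty\ge|C|$ for all $c$, and the sum is at least $|C|+1$ if $C$ is not a clique. Since $t^z\ge1+z(t-1)$, the same statements hold for $z$-th powers. So the cost $q$ is attainable exactly when there is a $q$-clique.

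Now let $1<p<\infty$ and $z\le\bar p$. We use a sequence $e_1,e_2,\dots$ of unit vectors. For $p\le2$ they are the standard basis vectors. For $p>2$ they are independent uniform random signs, viewed as elements of $L_p$ of a probability space. Permuting them induces an isometry. A centroid for $0,e_1,\dots,e_j$ can be taken in $\mathbb R^j$ or in $L_p(\{\pm1\}^j)$, respectively, since coordinate projections and conditional expectations are contractions. The next two claims take the place of Lemma~\ref{lem:pad}.

\begin{claim}\label{cl:price}
The cluster $\{e_1,\dots,e_{u+1}\}$ costs at least $u$.
\end{claim}
\begin{proof}
By convexity, some optimal centroid is invariant under permutations. It is at the same distance $t$ from all the vectors, and we need $t^z\ge u/(u+1)$.

For $p\le2$, all coordinates of this centroid are equal, so $t^p\ge g_p(u)$. Since $p'\ge2$ and $z\le p'$, we get $t^z\ge(1+u^{1-p'})^{-z/p'}\ge(1+1/u)^{-1}$.

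For $p>2$, consider an outcome in which a fraction $x$ of the signs is positive. By~\eqref{eq:gp}, the average of $|e_i-c|^p$ at this outcome is, for any real $c$, at least
\[
\frac{2^px(1-x)}{\big(x^{p'-1}+(1-x)^{p'-1}\big)^{p-1}}\ge4x(1-x).
\]
Here the denominator is at most $2^{p-2}$ by concavity. Taking expectations gives $t^p\ge u/(u+1)$, and the claim follows from $z\le p$.
\end{proof}

For an integer $w_0\ge1$, put $\Phi_j(\xi)=w_0\|\xi\|^z+\sum_{i=1}^j\|e_i-\xi\|^z$, and now let $S(j)=\min_\xi\Phi_j(\xi)$.

\begin{claim}\label{cl:star}
There are arbitrarily large $m$ such that, for some $w_0$, we have $S(m)-m<S(j)-j$ for all $0\le j<m$.
\end{claim}
\begin{proof}
Let $v_j=e_1+\dots+e_j$. The convex function $\sum_{i\le j}\|e_i-\xi\|^z$ has value $j$ and gradient $-zv_j$ at $\xi=0$. The numbers $\|v_j\|_{p'}$ are unbounded and strictly increasing. For random signs, strictness follows from Jensen's inequality and $p'>1$.

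If $z=1$, then $S(j)<j$ when $\|v_j\|_{p'}>w_0$, and $S(j)=j$ otherwise. Take $w_0$ large, and let $m$ be the least index with $\|v_m\|_{p'}>w_0$.

If $z>1$, fix any $m$. Substitute $\xi=t\zeta$ with $t=w_0^{-1/(z-1)}$, so that $w_0t^z=t$. As $w_0\to\infty$,
\[
\frac{S(j)-j}{t}\ \longrightarrow\ \min_\zeta\big(\|\zeta\|^z-z\langle v_j,\zeta\rangle\big)=-(z-1)\,\|v_j\|_{p'}^{z/(z-1)} .
\]
The lower bound holds by convexity, and the upper bound follows by using the minimizing $\zeta$. The limit is strictly decreasing in $j$, so every large $w_0$ works.
\end{proof}

\begin{proof}[Proof of the hardness parts of Theorems~\ref{thm:norms} and~\ref{thm:dual}]
Take $m$ and $w_0$ from Claim~\ref{cl:star}, with $m$ large enough for Lemma~\ref{lem:signal}. The function $\Phi_m$ is strictly convex, because the norm is strictly convex and $0,e_1,e_2$ are not collinear. Let $\xi^*$ be its unique minimizer. Put $R_0=\|\xi^*\|^p$ and $R_1=\|e_i-\xi^*\|^p$. By symmetry, $R_1$ is the same for all $i\le m$, so $R_1>0$. Also $R_0>0$, since $S(m)<m=\Phi_m(0)$.

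Recall that $\gamma=z/p$. Apply Lemma~\ref{lem:signal} to the loss $|a-c|^p$, with $a=0$, $b=1$, and $\omega=w_0(R_0/R_1)^{\gamma-1}$. Give each $y\in Y$ its own vector $e_y$ from the sequence. Let $L$ be a large integer, and put $\varepsilon=L^{-p}$. The instance consists of the vectors $(e_y,y/L)$ and the vector $o=0$ of weight $w_0$. The $p$-th power of the norm is the sum over the two components. We set $\ell=m$.

By Claim~\ref{cl:price}, a solution that merges $o$ with only $j<m$ vectors costs at least $S(j)+m-j$. This exceeds $S(m)$ by a positive amount independent of $L$. Every other solution is a single cluster $\{o\}\cup Y'$ with $|Y'|=m$. Its cost is the minimum over $\xi$ and $\zeta$ of
\begin{equation}\label{eq:obj}
w_0\big(\|\xi\|^p+\varepsilon\|\zeta\|^p\big)^\gamma+\sum_{y\in Y'}\big(\|e_y-\xi\|^p+\varepsilon\|y-\zeta\|^p\big)^\gamma .
\end{equation}
We claim that, as $\varepsilon\to0$ and uniformly in $G$ and $Y'$, this minimum is
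\begin{equation}\label{eq:exp}
S(m)+\varepsilon\gamma R_1^{\gamma-1}\big(\sig(Y')+o(1)\big).
\end{equation}
Rename the vectors $e_y$ with $y\in Y'$ as $e_1,\dots,e_m$. We may assume that $\zeta$ has entries in $[0,1]$ and vanishes outside the at most $mM$ coordinates used by $Y'$. Then all terms multiplied by $\varepsilon$ are at most $mM$. Taking $\xi=\xi^*$ and expanding to first order shows that the minimum is at most~\eqref{eq:exp}. So an optimal pair $(\xi,\zeta)$ has $\Phi_m(\xi)\le S(m)+\Oh(\varepsilon)$, which forces $\xi\to\xi^*$. By the mean value theorem, the value of~\eqref{eq:obj} at this pair is
\[
\Phi_m(\xi)+\varepsilon\gamma R_1^{\gamma-1}\Big(\omega\|\zeta\|^p+\sum_{y\in Y'}\|y-\zeta\|^p+o(1)\Big).
\]
This is at least~\eqref{eq:exp}, which proves the claim.

By Lemma~\ref{lem:signal}, there are therefore $L$ and $D_1<D_2$, depending only on $q$, such that the optimum is at most $D_1$ if $G$ has a $q$-clique, and at least $D_2$ otherwise. Note that $n-k=m+w_0-1$ also depends only on $q$.

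For $p\le2$, multiply all vectors by $L$. They become integral, and we take a rational $D$ strictly between $L^zD_1$ and $L^zD_2$. This completes the proof of Theorem~\ref{thm:norms}, and of Theorem~\ref{thm:dual} for $p\le2$.

For $p>2$, it remains to represent the random signs in small dimension. Let $0<\beta<1$. Naor and Naor~\cite{NN} construct, in time polynomial in $|Y|$, $2^m$, and $1/\beta$, a sign matrix with $|Y|$ rows and the following property: on any $t\le m+1$ rows, each sign pattern occupies a fraction in $[(1-\beta)2^{-t},(1+\beta)2^{-t}]$ of the columns. Let $N$ be the number of columns. Replace the $e_y$ by the rows, repeat each remaining coordinate $N$ times, and multiply by $L$.

By convexity, an optimal centroid can be taken constant on columns in which the cluster has the same pattern. So the cost of each cluster of at most $m+1$ vectors is multiplied by $L^zN^\gamma$ and by a factor between $(1-\beta)^\gamma$ and $(1+\beta)^\gamma$. Choose $\beta$ with $(1+\beta)^\gamma D_1<(1-\beta)^\gamma D_2$. Then a rational budget still separates the two cases.
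\end{proof}

\section{Conclusion and open problems}\label{sec:open}

For tame coordinatewise distances on a finite alphabet, and assuming $\FPT\ne\Wone$, there are exactly two reasons why \KC{} can be \FPT{} parameterized by $D$. Either centroids ignore rare deviations, which is (T), or vectors with unrelated deviations can be merged at least as cheaply in small clusters, which is (S).

Several questions remain. We do not know whether a dichotomy holds for losses that are not tame. On an infinite alphabet further conditions are needed, since the Hamming distance satisfies (T) but is \Wone-hard there~\cite{FGS}. Is there a dichotomy for all convex losses $f(a-c)$ on $\mathbb Z$? For the parameter $\ell$, we have classified only powers of $L_p$-norms with $p>1$. It would be interesting to do the same for general losses and general norms.

\end{document}
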